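# Optimal Approximation Rates of Visual Autoregressive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a Visual Autoregressive (VAR) Transformer must be to approximate an arbitrary Hölder map. Chen, Li, Liang, Shi and Song bounded the error for targets that factor through maps close to the interpolation layers. We remove that assumption and find the optimal rate. Let the target have smoothness $s>0$, $p$ input coordinates and $n$ output tokens. With constant width, $L$ feed-forward layers and $T\le L$ single-head softmax attention layers, the uniform error is

$$O\Big(\big(n/(L^2+LT\log n)\big)^{s/p}\Big).$$

For weights bounded by $B$, we prove a lower bound in every $L^q$ norm that differs only by replacing $\log n$ with $\log(nL\log B)$. With one attention layer per scale and polynomially bounded weights, accuracy $\epsilon$ therefore costs $\Theta(\sqrt n\,\epsilon^{-p/(2s)})$ layers. For standard softmax Transformers, the exponent in the number of blocks was known to be at least $p/(4s)$. We show that it equals $p/(2s)$ whenever $\log\log B=\epsilon^{-o(1)}$.

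## 1 Introduction

A VAR Transformer [TJY+24] builds an image from coarse to fine by alternating fixed up-interpolation layers with attention and feed-forward layers. Its weights are shared among all tokens, so a small model produces a large output. It is natural to ask which maps such a model can represent, and at what cost.

Chen, Li, Liang, Shi and Song [CLL+25] began this study. Their main result, Theorem 5.6, concerns targets $f_r\circ g_r\circ\dots\circ f_1\circ g_1$ with Lipschitz factors, where each $g_i$ is within $\epsilon_{1,i}$ of an interpolation layer. The error bound contains $\epsilon_{1,i}$ multiplied by a factor exponential in the number of scales. Enlarging the network does not reduce this term.

The cost of approximation is unsettled even without interpolation. For $s\le1$, He, Jiao, Lu and Yang [HJLY26] prove that $O(\epsilon^{-p/s})$ softmax blocks suffice and that $\Omega(\epsilon^{-p/(4s)})$ are needed. De Feo [dF26] finds the optimal rate when the weights must depend continuously on the target, and records that the known bounds do not match otherwise. Two questions remain.

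1. **Universality:** Can a VAR Transformer approximate every continuous map, without any factorization assumption?
2. **Optimality:** What is the best error for a given resolution and a given number of layers of each kind?

We prove the following.

- **Universality with an explicit rate (see Theorem 5.2 and Corollary 5.3).** One single-head attention layer suffices for every continuous word-to-image or image-to-image map, in the uniform norm. For every $s>0$ we obtain the rate in the abstract. Its constant is independent of the resolution and of the number of scales.
- **A capacity bound for softmax attention (see Theorem 6.6).** The number of sign patterns realized with a margin has a logarithm that grows only like $\log n$ in the number of tokens and $\log\log B$ in the size of the weights.
- **The optimal rate for VAR (see Theorem 6.9).** With one attention layer per scale, the error is $\Theta(\min\{1,n/L^2\}^{s/p})$. At a fixed resolution, $L^{-2s/p}$ is optimal even for arbitrary real weights.
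- **The optimal exponent for standard Transformers (see Corollary 7.1).** We determine the number of blocks up to a factor $\sqrt{\log(1/\epsilon)+\log\log B}$.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 shows how attention reads a stored table. Section 5 proves the upper bound, and Section 6 proves its optimality. Section 7 treats standard Transformers. Section 8 states what remains open.

## 2 Related Work

**Universality and Rates of Transformers.** Universality is due to [YBR+20], and one attention layer is enough [KS24, HWG+24]. Error $W^{-s/p}$ with $W$ parameters is obtained in [JLS+25, LS26, HJLY26, dF26]. For permutation-equivariant Hölder maps, $\widetilde O(\epsilon^{-p/(2s)})$ parameters are known to suffice; see [dF26, Section 1.2, reference 62]. Thus that exponent is not new as an upper bound. Our contributions are the matching lower bound and the exact joint dependence on $n$, $L$ and $T$. A related square-root law for memorization appears in [KS25].

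**Bit Extraction.** Storing many bits in one weight goes back to [BMM98]. It gives ReLU networks the rate $L^{-2s/p}$ [Yar18, YZ20, LSYZ21, Sie23]. We borrow the multiscale integer expansion of [Sie23] and the median device of [LSYZ21, Sie23]. For $T=1$, our upper bound is essentially a transfer of Siegel's theorem. Residual layers with one neuron were studied in [LJ18].

**Capacity of Attention.** For hard attention, Yang, Srebro and Li [YSL26] give nearly tight VC bounds, including a gain per layer that is logarithmic in the sequence length. Our term $T\log n$ is the counterpart of that gain. For softmax with unrestricted weights, the method of [KM97] gives bounds quartic in the depth [HJLY26] and in the sequence length [DYZ+26].

**Rational Approximation.** Newman's theorem [New64] has been used to replace threshold circuits [PS94], ReLU networks [Tel17] and sigmoid gates [LRWW26] by rational functions. We apply this idea to a softmax Transformer as a function of its *weights*, and then count signs as in [War68, GJ95]. The passage from sign counting to $L^1$ error follows [MR99, Sie23].

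## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 defines the networks, and Section 3.3 defines the targets.

### 3.1 Notations

Logarithms have base two, $t_+:=\max\{t,0\}$, and $\|\cdot\|_\infty$ is the largest absolute entry. Tokens are matrix rows, numbered from zero. We write $\iota_k:=(0,1,\dots,k-1)^\top$.

An input is a matrix $X\in[0,1]^{n_0\times d}$, which we identify with $x\in[0,1]^p$ for $p:=n_0d$. The word-to-image case is $n_0=1$. For a map $g$ with values in $\mathbb R^{n\times d}$, put

$$\|g\|_{L^q}:=\Big(\frac1{nd}\sum_{i,l}\int_{[0,1]^p}|g_{i,l}(x)|^q\,\mathrm dx\Big)^{1/q},$$

with the uniform norm at $q=\infty$. These norms increase with $q$.

### 3.2 VAR Transformer Blocks

**Definition 3.1 (Interpolation Scheme).** A scheme consists of:

- token counts $n_0\le n_1\le\dots\le n_m=n$, where $m\ge0$ and $n\ge2$;
- fixed matrices $U_r\in\mathbb R^{n_r\times n_{r-1}}$ and $V_r\in\mathbb R^{n_r\times n_0}$ for $1\le r\le m$.

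Let $\mu_j$ be the mean of column $j$ of $U:=U_m\cdots U_1$, with $U=I$ if $m=0$. We require $\mu_j\ne0$ for all $j$. Let $\kappa\ge2$ bound every $1/|\mu_j|$ and the absolute values of all entries of the $U_r$ and $V_r$.

**Definition 3.2 (Layers).** Let $D\ge d$, and let $\bar X$ be $X$ padded with zeros to $D$ columns.

- The $r$-th interpolation layer is $\Phi_r(Z):=U_rZ+V_r\bar X+\iota_{n_r}\pi_r^\top$, with a trainable $\pi_r\in\mathbb R^D$.
- A feed-forward (FFN) layer with $w\ge1$ neurons maps each token $z$ to $z+W_2(W_1z+b_1)_++b_2$, where $W_1\in\mathbb R^{w\times D}$.
- An attention layer with $a\ge1$ heads maps $Z$ to $Z+\sum_{h=1}^a\mathsf{Softmax}\big(ZW_Q^h(ZW_K^h)^\top\big)ZW_V^h$. The weight matrices are $D\times D$, and softmax acts on rows.

**Definition 3.3 (VAR Transformer Function Class).** A VAR Transformer starts from $\bar X+\iota_{n_0}\pi_0^\top$ and applies $\Phi_1,\dots,\Phi_m$ in order, with FFN and attention layers inserted anywhere. It ends by multiplying by $W_O\in\mathbb R^{D\times d}$.

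For fixed $D,a,w$, the class $\mathcal T(L,T,B)$ contains the networks with at most $L$ FFN layers, at most $T$ attention layers, and all trainable weights in $[-B,B]$. We allow $B=\infty$.

The bicubic layer of [CLL+25, Definition 3.2] is the case $V_r=0$. In their pyramid layer (Definition 3.4), $V_r$ reinserts the initial token. Their kernels are nonnegative, so $\mu_j=0$ only if interpolation discards token $j$ entirely. The network in their Theorem 5.6 has $T=m$, $a=1$ and $w=4$.

We use three standard conventions that their definitions do not spell out: a skip connection around attention, a constant number of extra channels with a linear readout, and a positional term. Some positional signal is necessary.

**Proposition 3.4 (Position Is Necessary).** Suppose that $n_0=1$ and that $V_r=0$, $U_r\mathbf 1=\mathbf 1$ and $\pi_r=0$ for every $r$. Then all output tokens of any VAR Transformer are equal.

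*Proof.* The initial state has one row. Every layer maps a matrix with equal rows to a matrix with equal rows. ∎

A constant target in which two tokens differ by one in some entry then forces uniform error at least $1/2$. Such a target satisfies Assumption 5.2 of [CLL+25] with $\epsilon_{1,i}=0$. For normalized kernels, their theorem must therefore also be read with a positional signal.

### 3.3 Target Function Class

**Definition 3.5 (Hölder Targets).** Let $s>0$ and $s':=\lceil s\rceil-1$. A function on $[0,1]^p$ belongs to $\mathcal H^s$ if:

- its partial derivatives of orders $0,\dots,s'$ are bounded by one;
- those of order $s'$ are $(s-s')$-Hölder with constant one for $\|\cdot\|_\infty$.

Let $\mathcal F^s$ consist of the maps into $\mathbb R^{n\times d}$ with all entries in $\mathcal H^s$. Define

$$\mathcal E_q(L,T,B):=\sup_{f\in\mathcal F^s}\ \inf_{\tau\in\mathcal T(L,T,B)}\|f-\tau\|_{L^q}.$$

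Unless stated otherwise, constants depend only on $p,s,D,a,w$.

## 4 Single-Head Attention Reads $\log n$ Bits per Layer

Section 4.1 turns FFN layers into a small programming language. Section 4.2 uses attention for rounding, and Section 4.3 combines the two into a table lookup.

### 4.1 Register Programs

We call the channels of a token *registers*. An *instruction* overwrites one register with $\ell(z)$ or $\ell(z)_+$, where $\ell$ is affine in the registers. All tokens execute the same instructions.

**Lemma 4.1 (Instructions).** With one scratch register, eight one-neuron FFN layers execute an instruction. Their weights are $0$, $\pm1$, or coefficients of $\ell$ up to sign.

*Proof.* One layer adds $\pm\ell(z)_+$ to a register. Two layers therefore add $\ell=\ell_+-(-\ell)_+$ to a register that does not occur in $\ell$. The two layers $y\leftarrow y-y_+$ and $y\leftarrow y+(-y)_+$ clear a register. Write the value into the scratch register, clear the target, copy the value, and clear the scratch register. ∎

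**Lemma 4.2 (Subroutines).** Each of the following uses $O(1)$ registers.

- **Digits.** Let $0<\eta\le1$, $0\le y<2^k$ and $y-\lfloor y\rfloor\le1-\eta$. Then $O(k+1)$ instructions produce the binary digits of $\lfloor y\rfloor$ one at a time.
- **Selection.** Let $j,j'$ be integers and $0\le y\le b$, with $b$ fixed. Then $O(1)$ instructions compute $y\cdot\mathbf 1[j=j']$.
- **Product.** $O(k+1)$ instructions multiply two bounded numbers with error $2^{-k}$.
- **Square.** $O(\log n)$ instructions compute $i^2$ exactly for $i\in\{0,\dots,n-1\}$.

*Proof.* For Digits, run through $l=k-1,\dots,0$. Set

$$\beta_l=\big((y-2^l)/\eta+1\big)_+-\big((y-2^l)/\eta\big)_+$$

and subtract $2^l\beta_l$ from $y$. At each step $y\ge2^l$ or $y\le2^l-\eta$, so $\beta_l$ is the correct digit.

Selection is $(y-b|j-j'|)_+$.

Product is from [Yar17]. Use polarization and truncate the identity $y^2=y-\sum_{l\ge1}4^{-l}g^{\circ l}(y)$ on $[0,1]$, where $g(y)=2y-(4y-2)_+$.

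For Square, take the digits $\beta_l$ of $i$ and accumulate $\sum_l2^l\big(i-n(1-\beta_l)\big)_+$. ∎

### 4.2 Attention as Rounding

The next lemma uses the familiar keys $(i,i^2)$; see, for example, [DYZ+26].

**Lemma 4.3 (Rounding).** Suppose that:

- each token $i\in\{0,\dots,n-1\}$ holds $1$, $i$, $i^2$, a number $\xi_i$ and an empty register;
- $\lambda\ge1$.

Then one attention head, with weights at most $2\lambda$ in absolute value, writes a number $\widehat A_i\ge0$ into the empty register. Whenever $|\xi_i-A|\le3/8$ for some $A\in\{0,\dots,n-1\}$, it satisfies $|\widehat A_i-A|\le n^2e^{-\lambda/4}$.

*Proof.* Use the query $(2\lambda\xi_i,-\lambda)$, the key $(j,j^2)$ and the value $j$. Up to a term independent of $j$, the score is $-\lambda(\xi_i-j)^2$. For $j\ne A$,

$$(\xi_i-j)^2-(\xi_i-A)^2\ge\tfrac{25}{64}-\tfrac9{64}=\tfrac14.$$

Each such $j$ thus has weight at most $e^{-\lambda/4}$, and $|j-A|\le n$. ∎

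### 4.3 Table Lookup

**Lemma 4.4 (Lookup).** Suppose that:

- $\chi:\{0,\dots,M-1\}\to\{0,1\}$ is a table, and $t\ge1$ is a power of two;
- each token $i$ holds $1$, $i$, $i^2$ and its own address $u$.

Then every token with a valid address can compute $\chi(u)$ exactly, in either of two ways.

- **Part 1.** With no attention and $O(t+M/t+\log(2M))$ instructions.
- **Part 2.** With $t$ attention layers and $O\big(t+M/(t\log n)+\log(nM)\big)$ instructions.

Both use $O(1)$ registers and weights of size $(ntM)^{O(1)}$.

*Proof.* In Part 1 let $k=1$. In Part 2 let $k$ be the largest power of two not exceeding $\log n$. Put $b=2^{k+2}$ and extend $\chi$ by zeros. Use Digits to write $u=(\alpha t+j)k+l$ with $0\le j<t$ and $0\le l<k$. Define

$$A_{\alpha,j}:=\sum_{l'<k}2^{l'}\chi\big((\alpha t+j)k+l'\big),\qquad \Xi_\alpha:=\sum_{j'<t}A_{\alpha,j'}\,b^{-j'}.$$

There are $\lceil M/(tk)\rceil$ constants $\Xi_\alpha$, all in $[0,b]$. Apply Selection once for each of them to load $\xi\leftarrow\Xi_\alpha$. Set $y\leftarrow0$, and for $j'=0,\dots,t-1$ execute

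$$\widehat A\leftarrow\mathrm{round}(\xi),\qquad y\leftarrow y+(\widehat A-b|j-j'|)_+,\qquad \xi\leftarrow b(\xi-\widehat A).$$

With exact rounding, round $j'$ starts with $\xi\in[A_{\alpha,j'},A_{\alpha,j'}+1/4)$, because $(2^k-1)/(b-1)<1/4$. In Part 1, the function $(2\xi-1)_+-(2\xi-2)_+$ rounds such values exactly.

In Part 2 we have $A_{\alpha,j'}<2^k\le n$, so we round with Lemma 4.3. Choose $\lambda=O(t\log n)$ such that $\nu:=n^2e^{-\lambda/4}\le b^{-t}/16$. By induction, the error in $\xi$ at the start of round $j'$ is at most

$$\nu(b+\dots+b^{j'})\le2\nu b^t\le1/8.$$

Hence $|\xi-A_{\alpha,j'}|\le3/8$, and Lemma 4.3 continues the induction.

In both parts we end with $|y-A_{\alpha,j}|\le1/16$. Apply Digits to $y+1/2$ with $\eta=1/4$, and select digit $l$. This takes $O(k)$ instructions and returns $\chi(u)$. ∎

## 5 Universality of VAR Transformer with an Explicit Rate

Section 5.1 describes a Hölder function by a bounded number of bits per dyadic cube. Section 5.2 builds a network that decodes this description.

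### 5.1 Multiscale Expansion

For $y\in[0,1)^p$, put $v_j:=\lfloor2^jy\rfloor$ and $y_j:=2^jy-v_j$, coordinate by coordinate.

**Lemma 5.1 (Integer Expansion, cf. [Sie23]).** For each $g\in\mathcal H^s$ there are integers $\zeta_{j,v,\beta}=O(1)$ such that

$$g_J(y):=\sum_{j=0}^J2^{-js}\sum_{|\beta|\le s'}\zeta_{j,v_j,\beta}\,y_j^\beta$$

satisfies $|g-g_J|=O(2^{-Js})$ on $[0,1)^p$ for all $J\ge0$.

*Proof.* On a dyadic cube of side $2^{-j}$, the Taylor polynomial $Q$ of $g$ has error at most $C_12^{-js}$. Let $C_2$ be $C_1$ plus the number of multi-indices $\beta$. We show $|g-g_j|\le C_22^{-js}$ by induction, starting from $g_{-1}=0$.

On the cube, $2^{js}(Q-g_{j-1})$ is a polynomial in $y_j$ of degree at most $s'$. It is bounded by $C_1+2^sC_2$ on $[0,1)^p$, so its coefficients are $O(1)$ by equivalence of norms. Round them to integers to define $\zeta_{j,v_j,\beta}$. Each rounding adds at most $2^{-js}$ to the Taylor error, which closes the induction. ∎

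### 5.2 The Upper Bound

**Theorem 5.2 (Upper Bound).** There are $D_0$ and $C_0$, depending only on $p$ and $s$, with the following property. Suppose that:

- $D\ge D_0$ and $1\le T\le L$;
- $B\ge\kappa(nL)^{C_0}$.

Then, already with one head and one neuron per layer,

$$\mathcal E_\infty(L,T,B)\le C\min\Big\{1,\frac n{L(L+T\log n)}\Big\}^{s/p}.$$

*Proof.* Let $f\in\mathcal F^s$ and $P:=L(L+T\log n)$. Let $\delta\le1/2$ be a small positive constant, chosen at the end. If $\delta^2P<n$, the zero network suffices.

Otherwise let $J\ge0$ be the largest integer with $n2^{Jp}\le\delta^2P$. It is enough to reach error $O(2^{-Js})$. Since $P\le L^2(1+\log n)$, we have $L^2\ge\delta^{-2}n/(1+\log n)$. Therefore

$$L\ge1/\delta,\qquad J+\log n=O(\log L).\tag{1}$$

The implied constants in (1) and below do not depend on $\delta$.

**Step 1: give the input to every token.** Let $\pi_0$ write the token index into an empty register. Reserve $n_0$ groups of $d$ registers. By Selection, token $j$ puts its row $X_j$ in group $j$ and zeros in the other groups.

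If $m\ge1$, clear the index register and apply the interpolation layers with $\pi_1=\dots=\pi_{m-1}=0$ and $\pi_m=\pi_0$. The terms $V_r\bar X$ affect only the first $d$ channels, which we never use again. Token $i$ now holds $i$, and it holds $U_{i,j}X_j$ in group $j$.

Apply attention with $W_Q=W_K=0$, which averages over the tokens. Let $W_V$ send group $j$, divided by $\mu_j$, to empty registers. Every token now holds all of $x$. Each token also computes $1$ and $i^2$.

**Step 2: avoid cube boundaries.** Put $\eta:=2^{-J\lceil s\rceil}/(4p+4)$ and

$$y^{(k)}:=\big(1-(2p+1)\eta\big)x+k\eta\mathbf 1\in[0,1)^p,\qquad k=0,\dots,2p.$$

Then $\|f(y^{(k)})-f(x)\|_\infty=O(\eta^{\min\{s,1\}})=O(2^{-Js})$.

Call $k$ *bad* if some coordinate of $y^{(k)}$ lies in an interval $(v2^{-J}-\eta,\,v2^{-J})$ with $v\in\mathbb Z$. The shifts are $\eta$ apart and $(2p+1)\eta<2^{-J}$, so each coordinate makes at most one $k$ bad. At least $p+1$ values of $k$ are thus good. For good $k$ and $j\le J$, every coordinate of $2^jy^{(k)}$ has fractional part at most $1-\eta$.

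**Step 3: evaluate the expansion.** Apply Lemma 5.1 to each entry $f_{i,l}$. Process the shifts $k$, the output channels $l$ and the levels $j\le J$ one after another, reusing registers.

For good $k$, Digits computes $v_j$ and $y_j$ from $y^{(k)}$ exactly. Token $i$ forms the address

$$u=i+n\sum_{h=1}^p2^{j(h-1)}(v_j)_h<M_j:=n2^{jp}.$$

This address determines $(i,v_j)$, and hence the required coefficients $\zeta_{j,v_j,\beta}$ of $f_{i,l}$. They are bounded integers, so $O(1)$ lookups in tables of size $M_j$ retrieve them. Product evaluates each term $\zeta_{j,v_j,\beta}\,y_j^\beta$ within $O(2^{-Js})$. We add the terms with the summable weights $2^{-js}$.

For every good $k$, the result is within $O(2^{-Js})$ of $f_{i,l}(x)$. Good shifts form a majority, so the median of the $2p+1$ results has the same accuracy. The median takes $O(1)$ instructions, since $\max\{y,y'\}=y+(y'-y)_+$. Finally, $W_O$ reads out the $d$ medians.

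**Step 4: count the layers.** By (1), all work outside the lookups takes $O(\log^2L)$ instructions. The same bound covers the logarithmic terms of Lemma 4.4. There are $O(1)$ lookups at each level $j$, and $M_j\le\delta^2P\,2^{j-J}$.

If $T\log n\le L$, then $P\le2L^2$. Use Part 1 of Lemma 4.4 with $t=\Theta(\sqrt{M_j})$. The cost is $O(\sum_j\sqrt{M_j})=O(\delta L)$ instructions, and the only attention layer is the one in Step 1.

If $T\log n>L$, then $P\le2LT\log n$. Use Part 2, with $t_j\ge1$ the least power of two that is at least $\delta T2^{(j-J)/2}$. Then

$$\sum_jt_j=O(\delta T+\log L),\qquad \sum_j\frac{M_j}{t_j\log n}\le2\delta L\sum_j2^{(j-J)/2}=O(\delta L).$$

Here $T>L/\log n$, so (1) gives $\log L=O(T\log^2L/L)$.

In both cases we use $O(\delta+\log^2L/L)\cdot L$ FFN layers. In the second case we use $O(\delta+\log^2L/L)\cdot T$ attention layers. Since $L\ge1/\delta$, a small enough $\delta$ meets both budgets.

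The number of registers depends only on $p$ and $s$. All weights have size $(nL)^{O(1)}$, except the numbers $1/\mu_j$, which are bounded by $\kappa$. ∎

**Corollary 5.3 (Universality).** For every interpolation scheme, VAR Transformers with one single-head attention layer, one neuron per FFN layer and $D_0(p,1)$ channels are uniformly dense in $C([0,1]^{n_0\times d};\mathbb R^{n\times d})$. If the entries of $f$ are $K$-Lipschitz and bounded by $K$, then $L$ FFN layers give error $O\big(K(n/L^2)^{1/p}\big)$.

*Proof.* Apply Theorem 5.2 to $f/K$ with $s=T=1$, and multiply $W_O$ by $K$. Lipschitz maps are dense among continuous maps. ∎

Every target in [CLL+25, Assumption 5.2] is Lipschitz, so the corollary covers all of them on the unit cube. The interpolation mismatch $\epsilon_{1,i}$ no longer appears.

## 6 Optimality of the Rate

Section 6.1 collects facts about rational maps. Section 6.2 replaces one stage of a network by such a map, and Section 6.3 replaces all stages. Section 6.4 constructs hard targets. Section 6.5 states the optimal rate. In Sections 6.1 to 6.3, all constants are absolute.

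### 6.1 Rational Maps

A map has *degree at most $\Delta$ on a set* if it equals $(P_1,\dots,P_l)/Q$ there, where all polynomials have degree at most $\Delta$ and $Q>0$ on the set. Clearing denominators gives two rules: degrees add under concatenation, and they multiply under composition. The second rule requires the inner map to take values in the set on which the outer map is defined.

**Fact 6.1 (Newman [New64]).** For $k\ge5$, some rational function of degree at most $k+1$ is within $3e^{-\sqrt k}$ of $|t|$ on $[-1,1]$.

By rescaling, for each $R\ge2$ there is a function $\rho_R$ of degree $O(\log^2R)$ with $|\rho_R(t)-t_+|\le1/R$ on $[-R,R]$.

**Fact 6.2 (Sign Counting [War68], in the form of [GJ95]).** Let $M\ge W$ and $\Delta\ge1$. Any $M$ polynomials of degree at most $\Delta$ in $W$ real variables take at most $(8e\Delta M/W)^W$ sign vectors in $\{-1,0,1\}^M$.

**Lemma 6.3 (Rational Softmax).** Let $R\ge\max\{2,k\}$. Some map of degree $O(k^2\log^3R)$ on $[-R,R]^k$ is entrywise within $1/R$ of softmax.

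*Proof.* Entry $j$ of softmax is $1/(1+\sum_{l\ne j}e^{z_l-z_j})$. Let $A:=\ln(4R^2)$ and $\mathrm{clip}(t):=(t+A)_+-(t-A)_+-A$.

First replace each $e^t$ by $e^{\mathrm{clip}(t)}$. If some $z_l-z_j$ exceeds $A$, the old and new entries both lie in $[0,e^{-A}]$. Otherwise their denominators are at least one and differ by at most $ke^{-A}$. In either case the entry changes by at most $1/(4R)$.

Next approximate clip using $\rho_{R^C}$, and compose with the Taylor polynomial of $\exp$ of degree $\lceil CA\rceil$. For large $C$, this gives a function of degree $O(\log^3R)$ within $1/(8R^2)$ of $e^{\mathrm{clip}(t)}$ on $[-2R,2R]$. Substituting it changes the denominator by at most $1/(8R)$. The denominator stays above $1/2$, and the entry changes by at most another $1/(4R)$.

Each entry has degree $O(k\log^3R)$, and there are $k$ entries. ∎

### 6.2 Replacing One Stage

Fix an architecture with any widths and any numbers of heads. Suppose it has $W$ trainable weights, $N$ hidden neurons in total, $T$ attention layers and $m$ interpolation layers. The numbers of channels, heads, neurons and layers are each at most $W$. Fix an input $X$, and let the weights $\theta$ range over $[-B,B]^W$, where $\kappa\le B<\infty$. For $\gamma\in(0,1]$, set

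$$\Lambda:=2nW\log(B/\gamma).$$

Call a quantity *tame* if its absolute value is at most $2^{\Lambda^C}$. The exponent $C$ is absolute and will be enlarged a bounded number of times. A product of $O(W)$ quantities with a common tame bound is tame.

There is $\Gamma=(2nWB)^{O(1)}$ such that, for $R\ge1$, every layer maps the box $\|Z\|_\infty\le R$ into the box of radius $\Gamma R$ and is $\Gamma R^2$-Lipschitz in $Z$ there. For attention, this holds because softmax returns probability vectors and is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. FFN layers are globally $\Gamma$-Lipschitz. Consequently, on a box of tame radius, any run of layers has tame values and a tame Lipschitz constant.

A *stage* is an attention layer, an interpolation layer, the readout, or a maximal run of FFN layers. There are $S\le2(T+m)+2$ stages.

**Lemma 6.4 (One Stage).** Suppose that:

- $G(Z,\theta)$ is a stage containing $\ell\ge0$ hidden neurons;
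- $R\ge2$ is tame.

Then, on $\{\|Z\|_\infty\le R,\ \|\theta\|_\infty\le B\}$, some map of degree $2^\ell\Lambda^{O(1)}$ in $(Z,\theta)$ is within $1/R$ of $G$.

*Proof.* Interpolation and readout are polynomials of degree at most two.

In an attention layer, the scores are polynomials of degree four with tame values. The output is a cubic polynomial in $Z$, $\theta$ and the softmax entries. It is affine in the softmax entries, with tame coefficients. Apply Lemma 6.3, with a large enough tame radius, to each of the at most $nW$ softmax rows. The resulting degree is $\Lambda^{O(1)}$.

Now let $G$ be a run of FFN layers acting on one token. Replacing its ReLUs one after another would cost degree $\Lambda^{O(\ell)}$, so we treat all activation patterns at once.

For $\omega\in\{0,1\}^\ell$, replace the $j$-th ReLU by multiplication by $\omega_j$. Let $G_\omega$ be the output of this modified run and $u_{\omega,j}$ its $j$-th preactivation. These are polynomials of degree at most $2\ell+1$ with tame values. Define

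$$v_\omega:=\sum_j\big|(u_{\omega,j})_+-\omega_ju_{\omega,j}\big|=\sum_j\big((1-2\omega_j)u_{\omega,j}\big)_+.$$

At each point, the true activation pattern has $v_\omega=0$. Moreover, the modified run is the true run with additive errors of total size $v_\omega$ injected at the neurons. Hence $\|G_\omega-G\|_\infty\le Hv_\omega$ for a tame $H\ge1$.

Put $\delta:=1/(3\cdot2^\ell HR)$, whose inverse is tame. Approximate $v_\omega$ within $\delta$ by Fact 6.1, and add $2\delta$. This gives $\tilde v_\omega$ of degree $\Lambda^{O(1)}$ with $v_\omega+\delta\le\tilde v_\omega\le v_\omega+3\delta$. Using inverse-distance weights as in [She68], set

$$\widetilde G:=\frac{\sum_\omega G_\omega/\tilde v_\omega}{\sum_\omega1/\tilde v_\omega}.$$

We obtain

$$\|\widetilde G-G\|_\infty\le\frac{\sum_\omega Hv_\omega/\tilde v_\omega}{\sum_\omega1/\tilde v_\omega}\le\frac{2^\ell H}{1/(3\delta)}=\frac1R.$$

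The first step is the triangle inequality. The second uses $v_\omega\le\tilde v_\omega$ in the numerator and the true pattern in the denominator. The third is the choice of $\delta$.

Each map $(G_\omega,1)/\tilde v_\omega$ has degree $\Lambda^{O(1)}$, so $\widetilde G$ has degree $2^\ell\Lambda^{O(1)}$. Concatenating the tokens costs a further factor of at most $n\le\Lambda$. ∎

### 6.3 Replacing All Stages

**Definition 6.5 (Sign Cover).** A *probe* is a pair $(X,i)$, and its value under a network $\tau$ is $\tau(X)_{i,1}$. Given $M$ probes and a family of networks, a set $\mathcal S\subseteq\{\pm1\}^M$ is a *$\gamma$-sign cover* if the following holds. For each network in the family, some member of $\mathcal S$ gives the correct sign at every probe whose value has magnitude at least $\gamma$.

**Theorem 6.6 (Capacity of Softmax Transformers).** For the architecture of Section 6.2 and any $M$ probes, there is a $\gamma$-sign cover with

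$$\log|\mathcal S|\le CW\Big(N+(T+m+1)\log\Lambda+\log(1+M/W)\Big).$$

*Proof.* Fix a probe. Let $R_0\ge1$ be a tame bound on all exact states. Let $H\ge2$ be a tame Lipschitz bound for every stage on the box of radius $R_0+1$. Apply Lemma 6.4 to every stage with the tame radius $R:=\max\{R_0+1,\,2H^S/\gamma\}$, and compose the approximations.

As long as the approximate states remain in the box of radius $R_0+1$, the error after $k$ stages satisfies $\epsilon_k\le H\epsilon_{k-1}+1/R$, with $\epsilon_0=0$. By induction, $\epsilon_k\le(H^k-1)/R\le\gamma/2$, so they do remain there.

The initial state is affine in $\theta$, and carrying $\theta$ through a stage adds one to that stage's degree. The probe value is therefore within $\gamma/2$ of a rational function of $\theta$ with a positive denominator and degree

$$\Delta\le2^N\Lambda^{C(T+m+1)}.$$

Where the value has magnitude at least $\gamma$, it has the sign of the numerator. Let $\mathcal S$ be the set of sign vectors of the $M$ numerators, with zeros replaced by $+1$. Fact 6.2, with constant polynomials added if $M<W$, gives $|\mathcal S|\le(8e\Delta(1+M/W))^W$. ∎

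The same proof allows arbitrary trainable positional matrices, provided their entries are counted in $W$.

### 6.4 Hard Targets

Fix a smooth $\psi$, supported in $(0,1)^p$, that equals one on $[1/4,3/4]^p$. For an integer $k\ge1$, let $M:=nk^p$ and $h:=c_\psi k^{-s}$. Index $\sigma\in\{\pm1\}^M$ by tokens $i$ and vectors $v\in\{0,\dots,k-1\}^p$. Put

$$f_\sigma(x)_{i,1}:=h\sum_v\sigma_{i,v}\,\psi(kx-v),$$

and let the other channels be zero. The bumps have disjoint supports, and their derivatives of order $j$ are $O(c_\psi k^{j-s})$. A small constant $c_\psi\le1$ therefore makes every $f_\sigma$ a member of $\mathcal F^s$.

**Lemma 6.7 (Accuracy Forces Many Signs).** Suppose $\mathcal E_1(L,T,B)<h/(2^{p+6}d)$. Then there are $M$ probes for which every $(h/2)$-sign cover of $\mathcal T(L,T,B)$ satisfies $\log|\mathcal S|\ge M/2-1$.

*Proof.* Choose $\tau_\sigma$ with $\|\tau_\sigma-f_\sigma\|_{L^1}<h/(2^{p+6}d)$. For $u\in[1/4,3/4]^p$, consider the probes $((v+u)/k,\,i)$ and put

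$$\mathrm{err}(\sigma,u):=\frac1M\sum_{i,v}\big|\tau_\sigma((v+u)/k)_{i,1}-h\sigma_{i,v}\big|.$$

Its mean over $u$ is at most $2^pd\,\|\tau_\sigma-f_\sigma\|_{L^1}<h/64$. Fix $u$ for which the mean over $\sigma$ is at most $h/64$.

By Markov's inequality, at least half of all $\sigma$ have $\mathrm{err}(\sigma,u)\le h/32$. For each of them, at most $M/16$ probes have error above $h/2$. At the remaining probes, the value has magnitude at least $h/2$ and sign $\sigma_{i,v}$. Hence $\sigma$ is within Hamming distance $M/16$ of $\mathcal S$. A Hamming ball of this radius has at most $2^{M/2}$ points, so $|\mathcal S|\,2^{M/2}\ge2^{M-1}$. ∎

**Theorem 6.8 (Lower Bound).** Let $D\ge d$, $\max\{1,m\}\le T\le L$ and $1\le q\le\infty$.

- **Part 1.** If $\kappa\le B<\infty$, then
$$\mathcal E_q(L,T,B)\ge c\min\Big\{1,\frac n{L\big(L+T\log(nL\log B)\big)}\Big\}^{s/p}.$$
- **Part 2.** For unrestricted weights, $\mathcal E_q(L,T,\infty)\ge c_n(LT)^{-2s/p}$, where $c_n>0$ may also depend on $n$.

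*Proof.* It suffices to treat $q=1$. The class is a union of $2^{O(L)}$ architectures, one for each ordering of the layers, and each has $W,N=O(L)$. The union of their sign covers is a sign cover of the class.

**Proof of Part 1.** Put $Y:=nL\log B$ and $P':=L(L+T\log Y)$. For a large constant $A\ge2$, take $k:=\lceil(AP'/n)^{1/p}\rceil$, so that $M\ge AP'$.

Since $P'\le2Y^3$, the margin $\gamma=h/2$ satisfies $\log(1/\gamma)=O(\log(AY))$. Hence $\log\Lambda=O(\log A\cdot\log Y)$. If the hypothesis of Lemma 6.7 held, we would have

$$M/2-1\le CP'\log A+CL\log(1+M/L)\le C'P'\log A+M/4.$$

The first step combines Lemma 6.7 with Theorem 6.6. The second uses $C\log(1+x)\le x/4+O(1)$ and $L\le P'$. The constants are independent of $A$, so for large $A$ this contradicts $M\ge AP'$.

Thus $\mathcal E_1\ge ck^{-s}$. The claim follows from $k\le2\max\{1,(AP'/n)^{1/p}\}$.

**Proof of Part 2.** As in [HJLY26], we use [AB99, Theorem 8.14], which rests on [KM97]. Consider a binary class with $W$ real parameters, computed by $t$ arithmetic operations, comparisons and exponentials, of which at most $E\ge1$ are exponentials. That theorem bounds its VC dimension by $O(W^2E^2+WEt)$.

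The sign of a probe value is computed with $t=O_n(L)$ and $E=O_n(T)$. Each architecture thus has VC dimension at most $\mathcal V:=C_nL^2T^2$. Sauer's lemma gives a sign cover with

$$\log|\mathcal S|\le CL+\mathcal V\log\big(e(1+M/\mathcal V)\big)\le M/4+C'\mathcal V.$$

Take $k:=\lceil(A\mathcal V)^{1/p}\rceil$ with $A$ large. The conclusion of Lemma 6.7 then fails, so $\mathcal E_1\ge ck^{-s}$. ∎

### 6.5 The Optimal Rate of VAR Transformer

**Theorem 6.9 (Optimal Rate).** Suppose that:

- $D\ge D_0$, $\max\{1,m\}\le T\le L$ and $1\le q\le\infty$;
- in Parts 1 and 2, $\kappa(nL)^{C_0}\le B\le2^{(nL)^K}$ for a fixed $K\ge1$, on which the constants may depend.

Then the following hold.

- **Part 1.** If $T\log L\le KL$ or $L\le n^K$, then
$$\mathcal E_q(L,T,B)=\Theta\Big(\min\Big\{1,\frac n{L(L+T\log n)}\Big\}^{s/p}\Big).$$
- **Part 2.** If $T\le K\log n$, then $\mathcal E_q(L,T,B)=\Theta\big(\min\{1,n/L^2\}^{s/p}\big)$.
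- **Part 3.** For fixed $n$ and $T$, we have $\mathcal E_q(L,T,\infty)=\Theta(L^{-2s/p})$.

*Proof.* The upper bounds come from Theorem 5.2 and the lower bounds from Theorem 6.8. Part 3 is immediate from these.

For Part 1, $\log(nL\log B)\le(K+1)(\log n+\log L)$. Either hypothesis gives $T\log L=O(L+T\log n)$, so the two bounds agree.

For Part 2, either $L\le n$ or $T\log L\le K\log^2L=O(L)$. Hence Part 1 applies with a larger $K$. If $L\ge\sqrt n$, then $T\log n=O(L)$. If $L<\sqrt n$, then $L(L+T\log n)=O(n)$, and both expressions are $\Theta(1)$. ∎

Part 2 covers the layout of [CLL+25], with one attention layer per scale and geometrically growing scales. There a small accuracy $\epsilon$ costs $\Theta(\sqrt n\,\epsilon^{-p/(2s)})$ layers. Part 1 measures the value of more attention. When $\epsilon\ge n^{-O(1)}$, taking $T=L$ reduces the required depth by a factor $\Theta(\sqrt{\log n})$.

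## 7 Optimal Exponent of Standard Transformers

Setting $m=0$ and $n=n_0$ gives a standard Transformer, so our bounds apply to the question of [HJLY26]. A *block* is an attention layer followed by an FFN layer.

**Corollary 7.1 (Number of Blocks).** Suppose that:

- $D\ge D_0$, $1\le q\le\infty$ and $\epsilon>0$ is small;
- $\epsilon^{-C}\le B<\infty$ for a large enough constant $C$.

Let $L_\epsilon$ be the least number of blocks, with weights in $[-B,B]$, that suffices to approximate every $f\in\mathcal F^s$ within $\epsilon$ in $L^q$. Then

$$\frac{c\,\epsilon^{-p/(2s)}}{\sqrt{\log(1/\epsilon)+\log\log B}}\le L_\epsilon\le C\epsilon^{-p/(2s)}.$$

*Proof.* A layer with zero weights is the identity, so each member of $\mathcal T(L,1,B)$ is a network of $L+1$ blocks. Theorem 5.2 gives the upper bound.

A network of $L$ blocks lies in $\mathcal T(L,L,B)$. Since $n\le p$, Theorem 6.8 gives $L_\epsilon^2\log(2L_\epsilon\log B)\ge c\,\epsilon^{-p/s}$. Insert the upper bound on $L_\epsilon$ into the logarithm. ∎

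The lower bound exceeds the order $\epsilon^{-p/(4s)}$ of [HJLY26] whenever $\log\log B=o(\epsilon^{-p/(2s)})$.

Changing the width cannot improve the exponent in terms of parameters. For any single architecture with $W$ weights, we have $N,T,m\le W$. The proof of Theorem 6.8, Part 1, with $W$ in place of $L$ and $T$, then gives worst-case error at least $c\min\{1,n/(W^2\log(nW\log B))\}^{s/p}$.

## 8 Conclusion

VAR Transformers with a positional term approximate every continuous map uniformly. With one attention layer per scale, their worst-case error on Hölder classes has order exactly $\min\{1,n/L^2\}^{s/p}$. As with other bit-extraction results, the construction uses high-precision weights that depend discontinuously on the target, and it makes no claim about training.

Two cases remain open. When $T\gg L/\log L$ and $L$ is superpolynomial in $n$, our bounds for the weights of Theorem 6.9 differ by a factor of at most $O((\log L)^{s/p})$. When the weights are entirely unrestricted and $T=L$, we do not improve the lower bound of [HJLY26].
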